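# Robustness Auditing Beyond Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

The robustness auditing problem asks how many training points must be deleted before a fitted model stops supporting a given conclusion. Worst-case guarantees are known for least squares in low dimension, and their extension to logistic regression and the LASSO has been posed as an open problem. We determine the complexity of this extension in fixed dimension. With only two features, it is NP-hard to tell whether $n^\gamma$ deletions overturn the conclusion or $n/40$ deletions cannot. This holds for logistic regression, support vector machines, Huber and quantile regression, and the LASSO. The obstacle turns out to be the size of the numbers. For integer data of polynomial magnitude, we give a fully polynomial additive approximation scheme for logistic regression, with no assumption on curvature, and an exact polynomial-time algorithm for the other estimators. For data of any magnitude, we audit logistic regression in time $(n/\varepsilon)^{O(d)}$ times a polynomial in the input length, provided that $d$ sample weights may change by $\varepsilon$. This exponent is optimal up to a constant factor under the Exponential Time Hypothesis.

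## 1 Introduction

Conclusions in the empirical sciences often rest on one coefficient or one prediction of a regression model. Broderick et al. (2020) found that several prominent studies are overturned by deleting less than one percent of their data. Their heuristic can exhibit a harmful set of points, but its failure to find one proves nothing. This has prompted a search for algorithms that *certify* robustness.

Moitra and Rohatgi (2023) gave such an algorithm for ordinary least squares (OLS). For $n$ points with $d$ features, it solves a fractional version of the problem in time $n^{O(d^3)}$. Freund and Hopkins (2023) and Rubinstein and Hopkins (2024) developed further certificates for OLS. The latter authors ask for certification algorithms for other convex losses, and name logistic regression and the LASSO. We resolve the worst-case form of this question in fixed dimension.

*As an illustration, consider a clinical study with a binary outcome.* The analyst regresses recovery on dose and a few controls, and reports a positive dose coefficient. A referee asks whether this would survive the loss of any twenty patients. The model is a small logistic regression, yet to our knowledge the only general method with a guaranteed answer refits it about $n^{20}$ times.

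With one feature the task is easy. Each point receives a score, the derivative of its loss at the threshold, and the points are deleted in sorted order. We show that a second feature lets the estimator test two sums of scores at once, and this rules out any useful approximation. Our hard instances contain very large numbers, so one may still hope to audit data recorded to a few digits. Logistic regression then poses two further difficulties: its objective cannot be recovered from a few moments of the subsample, and its curvature can be exponentially small. We overcome both by tracking one part of the gradient exactly and the rest to a precision proportional to the curvature.

We prove the following.

- For a broad class of classifiers and robust regressors, and for the LASSO, the number of deletions is NP-hard to approximate within $n^{1-\gamma}$ for every $\gamma>0$, already for $d=2$ (Theorem 1).
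- For logistic regression with fixed $d$ and integer data bounded by $W$, the worst effect of $k$ deletions can be found within additive error $\eta$ in time polynomial in $n$, $W$ and $1/\eta$ (Theorem 2). The method extends to standard errors.
- The dependence on $W$ becomes polylogarithmic if $d$ weights may be perturbed slightly (Theorem 3), and the resulting exponent is conditionally optimal.
- Piecewise quadratic objectives, including the LASSO, can be audited exactly in time $(nW)^{O(d^2)}$ (Theorem 4).

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 proves hardness, Sections 5 and 6 give the algorithms, and Section 7 concludes.

## 2 Related Work

The closest literature concerns auditing least squares and approximating influence.

**Auditing least squares.** Besides their exact algorithm, Moitra and Rohatgi (2023) give faster approximations under anti-concentration assumptions. They also prove a conditional $n^{\Omega(d)}$ lower bound, which concerns exact computation and growing dimension. Freund and Hopkins (2023) solve the integral problem for a binary treatment and for difference-in-differences designs. The certificates of Rubinstein and Hopkins (2024) scale to high dimension and are nearly tight on well-behaved random data. Konrad and Kuschnig (2026) find optimal sets when the effect of deletion is linear-fractional. These methods rely on the algebraic form of the estimator.

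**Influence approximations.** For general losses, the usual approach linearizes the fit in the sample weights (Koh and Liang, 2017; Broderick et al., 2020; Yang et al., 2023). Its error can be bounded under regularity or distributional assumptions (Giordano et al., 2019; Rubinstein and Hopkins, 2025). Without them it can miss small influential sets (Hu et al., 2024; Huang et al., 2024).

**Techniques.** Matakos et al. (2024) encode a partition equation by two mirrored score inequalities, to prove hardness of selecting columns for two groups. Our reduction for classifiers uses this device. Our algorithms use dynamic programming over exact and rounded sums (Ibarra and Kim, 1975; Papadimitriou, 1981), maximum-volume bases (Awerbuch and Kleinberg, 2004), and the third-derivative bound for the logistic loss exploited by Bach (2010). The subdivision of parameter space in Theorem 3 adapts an idea that Moitra and Rohatgi (2023) apply to OLS residuals.

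## 3 Problem statement

We are given points $(x_i,y_i)\in\mathbb Z^d\times\mathbb Z$ for $i\in[n]$, where $d\le n$. Each point has a convex loss $f_i$. A *fit* of a subsample $S\subseteq[n]$ is a minimizer of
$$F_S(\beta)=\sum_{i\in S}f_i(\beta)+\lambda_1\|\beta\|_1+\lambda_2\|\beta\|_2^2 .$$

**Definition 1 (Estimators).**

- A *margin classifier* has $y_i=\pm1$, fixed $\lambda_1,\lambda_2\ge0$, and $f_i(\beta)=\ell(y_i\langle x_i,\beta\rangle)$. Here $\ell\ge0$ is convex, and there are constants $c,C>0$ with $\ell(z)\le C/z$ for $z>0$ and $|\ell(z)-\ell(0)+cz|\le Cz^2$ for $|z|\le1/C$. The logistic, probit, exponential, hinge and squared hinge losses qualify.
- A *robust regressor* has no penalty and $f_i(\beta)=\rho(y_i-\langle x_i,\beta\rangle)$. Here $\rho$ is convex and within a constant $C$ of $\rho_\infty(z)=\max\{\kappa_+z,-\kappa_-z\}$, for some $\kappa_\pm>0$. The absolute, quantile and Huber losses qualify.
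- The *LASSO* has $f_i(\beta)=\frac12(y_i-\langle x_i,\beta\rangle)^2$ and $\lambda_2=0$, with $\lambda_1$ part of the input.

By *logistic regression* we mean $\ell(z)=\log(1+\exp(-z))$ without a penalty. In this case we say that $S$ has a fit only if the minimizer exists and is unique, and we denote it by $\beta(S)$. Separable and rank-deficient subsamples thus have no fit.

The conclusion under audit is $\langle e,\beta\rangle>\theta$, where $e\in\mathbb Z^d$ selects a coefficient or a test point and $\theta\in\mathbb Z$.

**Problem 1 (Stability).** Compute $\mathrm{Stab}$, the least value of $n-|S|$ such that some fit $\beta$ of $S$ has $\langle e,\beta\rangle\le\theta$. If there is no such $S$, then $\mathrm{Stab}=\infty$.

**Problem 2 (Most influential set).** Given $k$, minimize $\langle e,\beta\rangle$ over all fits of subsamples with $|S|\ge n-k$. We denote the optimum by $\mathrm{opt}_k$.

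Throughout, $W\ge2$ bounds the absolute values of all input integers, including the numerators and denominators of $\lambda_1,\lambda_2$. The bit length of the input is $L$.

**One feature.** Suppose that $d=1$, $e=1$, and $F_S$ is differentiable and has a fit. Then $S$ overturns the conclusion exactly when $F_S'(\theta)\ge0$. This is a single additive condition, and sorting the scores $f_i'(\theta)$ finds the largest set that meets it.

**Flat objectives.** In higher dimension one could try every point of a grid and search for a subsample whose gradient there is small. For logistic regression, a small gradient does not locate the fit. Let the vectors $y_ix_i$ be $(1,0),(1,0),(-1,0),(W,1),(W,-1)$. The fit has $\beta_1\ge\log2$ and $\beta_2=0$. Increasing $\beta_2$ by one produces a gradient of norm only $O(W2^{-W})$. Rounding gradients on a uniform scale would therefore need exponentially many values.

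## 4 Mirrored scores

This section shows that none of the estimators in Definition 1 can be audited efficiently on arbitrary data unless P = NP. The statement does not depend on how ties between fits are broken.

**Theorem 1.** *Fix an estimator from Definition 1 and $\gamma\in(0,1)$. For $d=2$ and $\theta\ge1$, it is NP-hard to distinguish the following cases.*

- Yes: *some subsample omitting at most $n^\gamma$ points has a fit, and all its fits satisfy $\langle e,\beta\rangle\le\theta$.*
- No: *every subsample omitting at most $n/40$ points has a fit, and all its fits satisfy $\langle e,\beta\rangle>3\theta$.*

*In both cases, all fits of the full sample satisfy $\langle e,\beta\rangle>3\theta$.*

*Proof.* We reduce from positive 1-in-3-SAT (Garey and Johnson, 1979, LO4). There are $m$ variables and, after padding, at most $m$ clauses, each a set of three variables. A solution is a set $I\subseteq[m]$ that meets every clause exactly once.

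Split the clauses into $q$ groups of size at most $\lceil m/q\rceil$, the first being nonempty. The theorem needs only $q=1$; larger $q$ is used in Corollary 2. Number the clauses of each group $t=0,1,\dots$. Define $s_i\in\mathbb Z^q$ by summing $4^t$, in each group, over the clauses that contain $i$. Define $\tau\in\mathbb Z^q$ by summing over all clauses. No carries occur in base 4, so $I$ is a solution if and only if $\sum_{i\in I}s_i=\tau$. Moreover, $\tau_1$ is odd and $\sum_{i\in[m]}s_i=3\tau$.

Let $N$ be the least power of two with $N\ge\max\{4m,m^{1/\gamma}\}$. Each of our samples contains $m$ *variable points*, $N$ identical *target points*, and some auxiliary points. If $S$ keeps the variable points in $I$ and $\nu$ target points, put
$$P(S)=N\sum_{i\in I}s_i-\nu\tau .$$
If $\nu>0$ and $P(S)=0$, then $N$ divides $\nu\tau_1$. Hence $\nu=N$ and $I$ is a solution.

We will ensure that every $S$ omitting at most $N/4$ points has a fit, and that for such $S$:

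**(a)** if $S$ omits only variable points and $P(S)=0$, all fits have $\langle e,\beta\rangle\le\theta$;

**(b)** if $P(S)\ne0$, all fits have $\langle e,\beta\rangle>3\theta$.

For $q=1$ our samples have $N\le n\le10N$, and their entries have polynomial bit length. Since $P([n])=2N\tau\ne0$, the theorem follows from (a) and (b).

**Case 1: margin classifiers.** Let $d=2q$. Give variable point $i$ the score vector $v_i=2N^2(s_i,-s_i)$, and give each target point the score $2N(-\tau,\tau)$. Add $N$ *base points* with score $\mathbf 1=(1,\dots,1)$. If $S$ keeps $n_0$ base points, its scores sum to
$$n_0\mathbf 1+2N\,\big(P(S),-P(S)\big).\tag{1}$$
Under (a) this equals $N\mathbf 1$. Under (b) some coordinate is at most $-N$.

Let $V$ be the sum of $\|v_i\|_1$ over all scored points. Let $K$ be a large integer depending only on $\ell,\lambda_1,\lambda_2$, and set
$$R=Kd^2V^2,\qquad Z=KR,\qquad T=(RZ)^2,\qquad e=T\mathbf 1,\qquad\theta=3dZ.$$
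A point with score $v_i$ has $y_ix_i=-RZv_i$. For each $j\in[d]$, add $N$ *guards* whose vector $y_ix_i$ is $T$ times the $j$-th unit vector. We work with $u=T\beta$, so that $\langle e,\beta\rangle=\langle\mathbf 1,u\rangle$.

By convexity, $\ell$ is nonincreasing and $\ell(z)\ge\ell(0)-cz$ for all $z$. The set $S$ keeps a base point and a guard of each type, and every $u\ne0$ gives one of these a negative margin. Thus the objective is coercive and has a minimizer. For logistic regression it is also strictly convex.

For later use, we prove (b) even when the kept points carry weights $w_i$ with $|w_i-1|\le1/(2V)$. Up to an additive constant, the objective is
$$F(u)=\sum_{j=1}^d n_j\,\ell(u_j)+\frac{c}{RZ}\langle\sigma,u\rangle+E(u).$$
Here $n_j\in[N/4,2N]$ is the total weight of the kept guards of type $j$. The vector $\sigma$ is the weighted sum of the kept scores, so $\|\sigma\|_1\le2V$. The term $E\ge0$ collects the penalty and the Taylor remainders of the scored points, and $E(0)=0$.

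If $\|u\|_\infty\le11dZ$, scored point $i$ has margin at most $11d\|v_i\|_1/R\le1/C$ in absolute value, and $\|\beta\|_1\le1/(KR)$. For $K$ large we obtain
$$E(u)\le\frac{242C+\lambda_1+\lambda_2}{KR}\le\frac cR\quad\text{on this box},\qquad\text{and}\qquad\ell(Z)\le\frac cR .\tag{2}$$

Under (a), with unit weights, (2) gives $F(Z\mathbf 1)\le3dNc/R$. Also $F(u)\ge cN\langle\mathbf 1,u\rangle/(RZ)$ for every $u$. So every minimizer has $\langle\mathbf 1,u\rangle\le3dZ=\theta$.

Under (b), suppose that a minimizer has $\langle\mathbf 1,u\rangle\le9dZ$. Put $\mu=\max\{0,-\min_ju_j\}$, so that $\|u\|_\infty\le9dZ+d\mu$. Then
$$2dN\ell(0)\ \ge\ F(0)\ \ge\ F(u)\ \ge\ \frac{cN\mu}4-\frac{2cV(9dZ+d\mu)}{RZ}\ \ge\ \frac{cN\mu}8-c .$$
Hence $\mu\le16d\ell(0)/c+8\le Z$, and $\|u\|_\infty\le10dZ$. By (1), some coordinate has $\sigma_j\le-N+\frac12<-1$. Increase $u_j$ by $Z$. The guard terms do not increase, and the new point lies in the box of (2). So $F$ changes by at most $c(\sigma_j+1)/R<0$, a contradiction.

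**Case 2: robust regressors.** Let $q=1$ and $\kappa=\kappa_++\kappa_-$. Choose positive integers $K\ge2N\kappa/\min\{\kappa_+,\kappa_-\}$ and $T\ge32Cn/(N\kappa)$. We specify each point by its residual.

- Variable point $i$ has residual $TKNs_i(1-\beta_2)$.
- Each target point has residual $TK\tau(1+\beta_2)$.
- There are $N$ points with each of the six residuals $\pm T(\beta_1-\beta_2)$, $\pm T(\beta_1+\beta_2)$ and $\pm T(\beta_1-1)$.

Set $e=(4,0)$ and $\theta=1$. Replacing $\rho$ by $\rho_\infty$ gives $|F_S-T\Phi|\le Cn$, where
$$\Phi(\beta)=KU(\beta_2)+g_1(\beta_1-\beta_2)+g_2(\beta_1+\beta_2)+g_3(\beta_1-1),$$
$$U(z)=\Big(N\sum_{i\in I}s_i\Big)\rho_\infty(1-z)+\nu\tau\,\rho_\infty(1+z).$$
Each $g_j$ is $N\kappa$-Lipschitz, vanishes at zero, and satisfies $g_j(z)\ge\frac34N\kappa|z|$. Thus fits exist, and each fit minimizes $\Phi$ to within $2Cn/T\le N\kappa/16$.

Under (a), $U$ is minimized at zero and $g_j(z)=N\kappa|z|$. Therefore
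$$\Phi(\beta)-\Phi(0)\ge N\kappa\big(2|\beta_1|+|\beta_1-1|-1\big)\ge N\kappa|\beta_1|,$$
and every fit has $\beta_1\le1/16$.

Under (b), let $b=\operatorname{sign}P(S)$. The function $U$ is minimized at $b$, and its three slopes all have magnitude at least $\min\{\kappa_+,\kappa_-\}$. By the choice of $K$, we have $\Phi(\beta_1,\beta_2)\ge\Phi(\beta_1,b)$. Two of the three terms $g_j$ vanish at $(1,b)$, so
$$\Phi(\beta_1,b)-\Phi(1,b)\ge\big(\tfrac32-1\big)N\kappa|\beta_1-1|.$$
Hence every fit has $\beta_1\ge7/8$.

**Case 3: the LASSO.** Let $q=1$. Variable and target points have features $(1,-1)$, with responses $4N^2s_i$ and $-4N\tau$ respectively. Add $N$ points with features $(1,1)$ and response $1$. Set $\lambda_1=N$, $e=(4,4)$ and $\theta=1$. With $u=\beta_1+\beta_2$ and $z=\beta_1-\beta_2$, the objective is, up to a constant,
$$\frac{n_0}2(u-1)^2+\frac{n_1}2z^2-4NP(S)\,z+N\max\{|u|,|z|\}.$$
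Here $0<n_0\le N$ and $0<n_1\le2N$ count the kept points with each feature vector. This function is strictly convex.

Under (a) it is at least $\frac N2(u-1)^2+N|u|\ge\frac N2$, with equality at the origin. So the fit has $u=0$. Under (b), replace the maximum by $|z|$. The resulting lower bound is minimized at $u=1$ and $|z|=(4N|P(S)|-N)/n_1\ge\frac32$. The lower bound is tight there, so the fit has $u=1$. ∎

**Signs of coefficients.** For logistic regression, a third feature turns Theorem 1 into a statement about signs. Add $4N$ points with $y_ix_i=(0,0,T)$ and $N$ points with the opposite vector. The objective separates. The coordinate $u_3=T\beta_3$ is the logarithm of the ratio of the two kept counts, and lies in $(1,2)$. The sign of $\beta_1+\beta_2-\theta\beta_3$ therefore distinguishes (a) from (b). A unimodular change of features makes this quantity a single coefficient.

**Fractional deletion.** Giving every variable point weight $1/3$ always makes the weighted version of $P$ vanish, and the proofs of (a) then apply unchanged. So the fractional relaxation has value at most $n^\gamma$ even in No instances. For these estimators it can fall short of $\mathrm{Stab}$ by an almost linear factor.

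## 5 Logistic regression

We now give two algorithms for logistic regression. The first is for numbers of moderate size and the second is for arbitrary data. Write $a_i=y_ix_i$ and $D=d!\,W^d$. A *basis* is a set $G$ of $d$ indices whose vectors $a_j$ are linearly independent, and $A_G$ is the matrix with these rows. Cramer's rule gives
$$\|A_G^{-1}\xi\|_\infty\le D\|\xi\|_\infty.\tag{3}$$
It also shows that if $d$ vectors of a spanning family maximize the absolute determinant, then every vector of the family has coordinates in $[-1,1]$ with respect to them. We call them a *maximum-volume basis*.

All our algorithms use the following standard routine.

**Lemma 1.** *Let $V_1,\dots,V_n\subseteq\mathbb Z^p\cap[-M,M]^p$, with $M\ge2$, and let $G\subseteq[n]$ be a compulsory set. A selection is a set $S\supseteq G$ together with one vector from $V_i$ for each $i\in S$. Its signature consists of $|S|$ and the sum of the chosen vectors. One selection for each attainable signature can be computed in time $(nM)^{O(p)}$.*

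*Proof.* Process the indices in order, storing one partial selection per signature. There are at most $(n+1)(2nM+1)^p$ signatures at each step. ∎

**Lemma 2.** *If $S$ has a fit, then $\|\beta(S)\|_\infty\le nD$.*

*Proof.* Since $\ell(z)\ge-z$ and $F_S(0)\le n$, the fit lies in the polyhedron $\{\beta:\langle a_i,\beta\rangle\ge-n\text{ for all }i\in S\}$. Moving along a recession direction of this polyhedron would not increase $F_S$, contrary to uniqueness. So the polyhedron is bounded, and (3) bounds its vertices. ∎

The next lemma identifies a sense in which a small gradient does locate the fit.

**Lemma 3.** *Let $S$ contain a basis $G$, let $b\in\mathbb R^d$, and put $h_j=\ell''(\langle a_j,b\rangle)$. Suppose that*
$$\nabla F_S(b)=\sum_{j\in G}\xi_jh_ja_j,\qquad\|\xi\|_\infty\le\delta,\qquad0<\delta\le\frac1{3dWD}.$$
*Then $S$ has a fit, and $\|\beta(S)-b\|_\infty\le3D\delta$.*

*Proof.* We use Jacobi's formula for weighted least squares (see Ben-Tal and Teboulle, 1990), which follows from Cramer's rule and the Cauchy–Binet identity. For weights $\omega_i>0$ and responses $\zeta_i$, it says that
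$$\Big(\sum_{i\in S}\omega_ia_ia_i^\top\Big)^{-1}\sum_{i\in S}\omega_i\zeta_ia_i\tag{4}$$
is a convex combination of the vectors $A_J^{-1}\zeta_J$ over bases $J\subseteq S$. The coefficients are proportional to $\det(A_J)^2\prod_{i\in J}\omega_i$. By (3), the vector (4) has $\ell_\infty$-norm at most $D\|\zeta\|_\infty$, whatever the weights.

Let $g=\nabla F_S(b)$, and follow the flow $\dot\beta=-\nabla^2F_S(\beta)^{-1}g$ from $\beta(0)=b$. Along it, $\nabla F_S(\beta(t))=(1-t)g$. While $\|\beta-b\|_\infty\le3D\delta$, each margin $\langle a_i,\beta\rangle$ has moved by at most one. Since $|\ell'''|\le\ell''$, the weights $\omega_i=\ell''(\langle a_i,\beta\rangle)$ then satisfy $h_j/\omega_j\le\exp(1)$.

Thus $-\dot\beta$ has the form (4), with $\zeta_j=\xi_jh_j/\omega_j$ on $G$ and $\zeta_i=0$ elsewhere. Its norm is at most $\exp(1)D\delta<3D\delta$. The flow therefore exists and stays in the ball up to time one, when the gradient vanishes. As $S$ contains a basis, $F_S$ is strictly convex and this point is its unique minimizer. ∎

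To use Lemma 3 we must control gradients in units of curvature. A badly misclassified point has a large gradient and almost no curvature, but the large part of its gradient is an integer vector. Indeed, let $\chi(z)=1$ for $z<0$ and $\chi(z)=0$ otherwise. Then
$$|\ell'(z)+\chi(z)|=\frac1{1+\exp|z|}\le2\ell''(z).\tag{5}$$
Algorithm 1 tracks the integer part exactly and rounds only the remainder.

> **Algorithm 1: LogisticAudit**
>
> **Input:** $a_1,\dots,a_n$, $e$, $k$, and a rational $\eta\in(0,1]$.
>
> Set $\delta=\eta/(6dWD)$ and $M=\lceil8n/\delta\rceil$.
>
> For every basis $G$ and every $b\in(dWM)^{-1}\mathbb Z^d$ with $\|b\|_\infty\le nD$:
>
> 1. Put $z_i=\langle a_i,b\rangle$ and $h_i=\ell''(z_i)$. Let $c_i$ be the coordinate vector of $(\ell'(z_i)+\chi(z_i))a_i$ with respect to $(h_ja_j)_{j\in G}$.
> 2. Compute $\hat c_i\in\mathbb Z^d$ with $\|\hat c_i-Mc_i\|_\infty\le1$. Discard $i$ if $\|\hat c_i\|_\infty>2M+1$.
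> 3. Apply Lemma 1 to the remaining points, with $V_i=\{(\chi(z_i)a_i,\hat c_i)\}$ and $G$ compulsory.
> 4. For each stored $S$ with $|S|\ge n-k$, let $\xi(S)$ be the coordinate vector of $\nabla F_S(b)$ with respect to $(h_ja_j)_{j\in G}$. Compute $\|\xi(S)\|_\infty$ to within $\delta/4$. Accept $(S,b)$ if the result is at most $3\delta/4$.
>
> **Return** the set $S$ of an accepted pair that minimizes $\langle e,b\rangle$.

**Theorem 2.** *Algorithm 1 runs in time $(nD/\eta)^{O(d)}$. If some subsample of size at least $n-k$ has a fit, it returns such a subsample $S$ with*
$$\mathrm{opt}_k\le\langle e,\beta(S)\rangle\le\mathrm{opt}_k+\eta .$$

*Proof.* An accepted pair has $\|\xi(S)\|_\infty\le\delta$. By Lemma 3, $S$ has a fit and
$$|\langle e,\beta(S)-b\rangle|\le3dWD\delta=\eta/2.\tag{6}$$

Let $S^*$ be any subsample with a fit $\beta^*$ and $|S^*|\ge n-k$. By Lemma 2, some grid point $b$ has $\|b-\beta^*\|_\infty\le1/(dWM)$. Let $G\subseteq S^*$ index a maximum-volume basis of $(h_ia_i)_{i\in S^*}$, and consider the iteration for this $b$ and $G$.

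For $i\in S^*$, the vector $h_ia_i$ has coordinates in $[-1,1]$. So $\|c_i\|_\infty\le2$ by (5), and no point of $S^*$ is discarded. The margins at $b$ and $\beta^*$ differ by at most $1/M$, whence
$$|\ell'(z_i)-\ell'(\langle a_i,\beta^*\rangle)|\le2h_i/M.$$
Since $\nabla F_{S^*}(\beta^*)=0$, it follows that $\|\xi(S^*)\|_\infty\le2n/M$.

Let $S$ be the stored set with the same signature as $S^*$. The integer parts of their gradients at $b$ agree exactly, so
$$\xi(S)-\xi(S^*)=\sum_{i\in S}c_i-\sum_{i\in S^*}c_i .$$
The rounded sums also agree, so this difference has norm at most $2n/M$. Hence $\|\xi(S)\|_\infty\le4n/M\le\delta/2$, and $(S,b)$ is accepted. If $S^*$ is optimal, this pair has $\langle e,b\rangle\le\mathrm{opt}_k+1/M\le\mathrm{opt}_k+\eta/2$. Applying (6) to the returned pair proves the guarantee.

For the running time, $dW\le D$ gives $M=O(nD^2/\eta)$. The numbers of grid points, bases and signatures are all $(nD/\eta)^{O(d)}$. Every $z_i$ is rational with $|z_i|\le nD^2$, so $(nD/\eta)^{O(1)}$ bits suffice for all numerical evaluations. ∎

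In particular, if the returned value exceeds $\theta+\eta$, then $\mathrm{Stab}>k$ is certified. The same method applies to Wald tests, which also involve the standard error $\mathrm{se}(S)=(e^\top\nabla^2F_S(\beta(S))^{-1}e)^{1/2}$.

**Corollary 1.** *For fixed $d$ and $e\ne0$, one can list subsamples with fits, in time polynomial in $n$, $W$ and $1/\eta$, so that the following holds. Every $S^*$ with a fit is matched by a listed $S$ of the same size with*
$$|\langle e,\beta(S)-\beta(S^*)\rangle|\le\eta\qquad\text{and}\qquad|\log \mathrm{se}(S)-\log\mathrm{se}(S^*)|\le\eta .$$

*Proof.* Run Algorithm 1 with $k=n$, looping also over a second compulsory basis $G'$. Let $p_i$ be the coordinate vector of $\sqrt{h_i}\,a_i$ with respect to $(\sqrt{h_j}\,a_j)_{j\in G'}$. Append to the vector of point $i$ the entries of $Mp_ip_i^\top$, rounded to integers with error at most one. Discard $i$ if a rounded entry exceeds $M+1$ in absolute value. List all accepted sets.

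Choose $b$ and $G$ as before, and let $G'$ index a maximum-volume basis of $(\sqrt{h_i}\,a_i)_{i\in S^*}$. The preceding proof yields an accepted $S$ with the signature of $S^*$, and gives the first inequality. In the coordinates of $G'$, the Hessians of $F_S$ and $F_{S^*}$ at $b$ both dominate the identity. They differ by at most $2nd/M\le\eta/4$ in operator norm. Moving from $b$ to the respective fits changes them by factors of at most $\exp(\eta/2)$ and $\exp(1/M)$ in the semidefinite order. So the Hessians at the fits agree within a factor $\exp(\eta)$. ∎

**Data of any magnitude.** Theorem 1 shows that the dependence on $W$ in Theorem 2 cannot be made polylogarithmic, even for $\eta=1$, unless P = NP. It can be if we put the tolerance on the weights. For $\varepsilon\in(0,1)$, define $\mathrm{Stab}_\varepsilon$ like $\mathrm{Stab}$, except that the kept points may carry any weights in $[1-\varepsilon,1+\varepsilon]$.

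**Theorem 3.** *For logistic regression, a number $k$ with $\mathrm{Stab}_\varepsilon\le k\le\mathrm{Stab}$ can be computed in time $(n/\varepsilon)^{O(d)}L^{O(1)}$. If $k$ is finite, the algorithm also finds $k$ deletions that overturn the conclusion once $d$ of the remaining weights are changed by at most $\varepsilon$.*

*Proof.* Let $r=-\ell'$ and $r_i(\beta)=r(\langle a_i,\beta\rangle)$. Set $M=\lceil100n/\varepsilon\rceil$, $\delta=1/M$ and $B=\lceil\log M\rceil$. The algorithm tries every basis $G$. Write $a_i=\sum_{j\in G}t_{ij}a_j$, and put
$$c_{ij}(\beta)=t_{ij}\,r_i(\beta)/r_j(\beta).$$
These are the coordinates of $r_ia_i$ with respect to $(r_ja_j)_{j\in G}$.

We first discretize the ratios. Define $\pi(z)=0$ for $z<-B$ and $\pi(z)=-z$ for $z\ge B$. Split $[-B,B)$ into half-open intervals of length $\delta$. On each, let $\pi$ be a rational constant within $\delta/2$ of the value of $\log r$ at the midpoint. Since $\log r(z)=-\log(1+\exp z)$ is 1-Lipschitz, $|\pi-\log r|\le\delta$ everywhere. For $t_{ij}\ne0$, choose a rational $\omega_{ij}$ within $\delta$ of $\log|t_{ij}|$. Then
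$$\Lambda_{ij}(\beta)=\omega_{ij}+\pi(\langle a_i,\beta\rangle)-\pi(\langle a_j,\beta\rangle)$$
is piecewise affine and within $3\delta$ of $\log|c_{ij}(\beta)|$.

Form the arrangement of the following hyperplanes:

- $\langle e,\beta\rangle=\theta$;
- those on which a margin $\langle a_i,\beta\rangle$ equals a breakpoint of $\pi$;
- those on which a nonconstant affine piece of some $\Lambda_{ij}$ equals a multiple of $\delta$ in $[-B,3\delta]$.

There are $(n/\varepsilon)^{O(1)}$ hyperplanes, and hence $(n/\varepsilon)^{O(d)}$ faces of all dimensions. Inserting the hyperplanes one at a time and using linear programming, we find a rational point $b$ in each face.

For each $b$ with $\langle e,b\rangle\le\theta$, discard every $i$ that has some $\Lambda_{ij}(b)>3\delta$. For the other points, let $\hat c_{ij}$ be an integer within one of $M\operatorname{sign}(t_{ij})\exp\Lambda_{ij}(b)$. Take $\hat c_{ij}=0$ if $t_{ij}=0$ or $\Lambda_{ij}(b)<-B$. As $\delta\le1/100$, we have
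$$|\delta\hat c_{ij}-c_{ij}(b)|\le5\delta.\tag{7}$$
Use Lemma 1 to find a largest $S\supseteq G$ with $|\sum_{i\in S}\hat c_{ij}|\le13n$ for all $j\in G$. Return the largest set found over all $G$ and $b$, with $k=n-|S|$. If no set is found, return $k=\infty$. This takes the stated time.

For the returned set, (7) gives $|\sum_{i\in S}c_{ij}(b)|\le18n\delta\le\varepsilon$. Give each $j\in G$ the weight $1-\sum_{i\in S}c_{ij}(b)$, and give the other points weight one. The weighted gradient vanishes at $b$, so $b$ is the unique weighted fit. Thus $\mathrm{Stab}_\varepsilon\le k$.

Conversely, let $S^*$ attain $\mathrm{Stab}$, with fit $\beta^*$. Let $G$ index a maximum-volume basis of $(r_i(\beta^*)a_i)_{i\in S^*}$, and let $b$ be the point chosen in the face of $\beta^*$. For $i\in S^*$ we have $|c_{ij}(\beta^*)|\le1$. Hence $\Lambda_{ij}\le3\delta$ at both $\beta^*$ and $b$, and $i$ is not discarded. The two values of $\Lambda_{ij}$ are either both below $-B$ or within $\delta$ of each other. Therefore
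$$|c_{ij}(b)-c_{ij}(\beta^*)|\le\max\{\delta\exp(3\delta),\ \exp(7\delta)-1\}\le8\delta .$$
Stationarity gives $\sum_{i\in S^*}c_{ij}(\beta^*)=0$. With (7), we get $|\sum_{i\in S^*}\hat c_{ij}|\le13n$. So $S^*$ is feasible for this iteration, and $k\le\mathrm{Stab}$. ∎

Dividing the weights by $1+\varepsilon$ gives a fractional deletion of total mass at most $k+2n\varepsilon$. The certificate $k$ is thus at least as strong as the fractional relaxation, up to $2n\varepsilon$. We next show that the exponents must grow with $d$.

**Corollary 2.** *Under the Exponential Time Hypothesis, there is $\alpha>0$ such that for every even $d$ the following holds. The task of Theorem 3 cannot be solved in time $(n/\varepsilon)^{\alpha d}L^{O(1)}$. The task of Theorem 2 with $\eta=1$ cannot be solved in time $(nW)^{\alpha d}L^{O(1)}$.*

*Proof.* By sparsification (Impagliazzo et al., 2001) and the standard linear-size reduction from 3-SAT, positive 1-in-3-SAT with $m$ variables and at most $m$ clauses needs time $2^{\Omega(m)}$. Apply Case 1 of Theorem 1 with $q=d/2$, $\gamma=1/2$ and $\varepsilon=1/(2V)$.

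A solvable instance has $\mathrm{Stab}\le m$ and $\mathrm{opt}_m\le\theta$. An unsolvable one has $\mathrm{Stab}_\varepsilon>N/4\ge m$ and $\mathrm{opt}_m>3\theta$. So either task decides the instance. The quantities $n$, $W$ and $1/\varepsilon$ are at most $(dm)^{O(1)}2^{O(m/d)}$, with absolute constants. For fixed $d$, either running time would be $2^{O(\alpha m)}$ times a polynomial in $m$. This is impossible for small $\alpha$. ∎

## 6 Piecewise quadratic objectives

The LASSO, support vector machines, and Huber and quantile regression have rational fits, which permits an exact algorithm. Fix a convex function $\varphi$ with finitely many pieces of degree at most two, and with rational breakpoints and coefficients. Let $f_i(\beta)$ be $\varphi(y_i-\langle x_i,\beta\rangle)$, or $\varphi(y_i\langle x_i,\beta\rangle)$ with $y_i=\pm1$. Both penalties are allowed.

**Theorem 4.** *For these objectives, $\mathrm{Stab}$ and an optimal set of deletions can be computed in time $(nW)^{O(d^2)}$.*

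*Proof.* Treat the penalties as $2d$ compulsory terms, and write every term as $\varphi_i(\langle a_i,\beta\rangle)$. After clearing denominators, the vectors $a_i$, the breakpoints of $\varphi_i$, and the coefficients of the affine pieces of $\varphi_i'$ are integers of magnitude $W^{O(1)}$. A vector $\beta$ is a fit of $S$ if and only if there are subgradients $g_i\in\partial\varphi_i(\langle a_i,\beta\rangle)$ with
$$\sum_i g_ia_i=0,\tag{8}$$
where the sum runs over $S$ and the compulsory terms.

Suppose that such a pair $(\beta,g)$ has $\langle e,\beta\rangle\le\theta$. We claim that it can be chosen with a common denominator $Q$, where $Q$ and all numerators have magnitude $(nW)^{O(d)}$.

The graph of $\partial\varphi_i$ is a polygonal line. For each term, fix a closed piece of this line that contains $(\langle a_i,\beta\rangle,g_i)$. Also fix a closed orthant containing $\beta$. On a nonvertical piece, $g_i$ is an integer affine function of $\beta$, and we eliminate it. On a vertical piece, $g_i$ ranges over a bounded interval with integer endpoints. Together with (8) and $\langle e,\beta\rangle\le\theta$, these conditions define a nonempty polyhedron that contains no line.

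Take a vertex of this polyhedron. At most $d$ of the remaining $g_i$ lie strictly inside their intervals, since otherwise a linear dependence among their vectors $a_i$ would allow movement in two opposite directions. The others are integers, and we substitute their values. At most $2d$ unknowns remain. They form the unique solution of an integer linear system with entries of magnitude $(nW)^{O(1)}$. Cramer's rule proves the claim.

The algorithm enumerates all $(nW)^{O(d^2)}$ pairs $(Q,\beta)$ of this size with $\langle e,\beta\rangle\le\theta$. For each pair it applies Lemma 1 to the sets
$$V_i=\{Qg\,a_i:\ g\in\partial\varphi_i(\langle a_i,\beta\rangle),\ Qg\in\mathbb Z\},$$
whose entries have magnitude $(nW)^{O(d)}$. It returns a largest selection with sum zero. By (8), every such selection overturns the conclusion. By the claim, every subsample that overturns the conclusion gives such a selection for some pair. ∎

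## 7 Conclusion

We determined when convex regression models can be audited in fixed dimension. On unrestricted data, two features already make the number of deletions inapproximable within $n^{1-\gamma}$. On integer data of polynomial magnitude, logistic regression has an approximation scheme, and the LASSO and other piecewise quadratic estimators have an exact algorithm. For logistic regression, a small tolerance on $d$ weights removes the restriction on magnitude.

These are complexity results, and we do not claim that the algorithms are practical. Two questions remain open. The exponent of $W$ in Theorem 2 is $O(d^2)$, while our lower bound is $\Omega(d)$. We also do not know whether the dependence on $1/\eta$ can be made polylogarithmic.
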